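\documentclass[12pt]{iopart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\trace}{\mathop{\rm Tr}}
\newcommand{\Cov}{\mathop{\rm Cov}}
\newcommand{\err}{\mathop{\rm err}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title[Linear vector channels with unpredictable columns]{Universality of the Bayes-optimal performance of linear vector channels with unpredictable columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bayes-optimal performance of large linear vector channels is determined for random transfer matrices that need not be rotationally invariant, Gaussian or composed of independent parts. The inputs are i.i.d.\ on a finite constellation, which in the complex case has a rotational symmetry of order at least three. The matrix must have bounded norm, and a small random set of its columns must be unpredictable, in a fourth-moment sense, from the remaining ones. At every noise level, the mutual information per input is then asymptotically given by the global minimum of an explicit log-determinant functional. If, in addition, all inputs see the same spectral measure, it depends only on the eigenvalue spectrum and obeys the replica formula of Takeda, Hatabu and Kabashima. So does the symbol error rate when the spectrum converges and the minimizer is unique. Denseness in the ordinary sense is not enough: we prove that the formula fails at large noise for the real Kronecker model with binary inputs and exponentially correlated transmit antennas.
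\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Large communication systems with discrete inputs behave like disordered spin systems, and much of what is known about their optimal performance was first obtained by the replica method. The basic example is code division multiple access with independent random signatures \cite{Tanaka,GuoVerdu}. Its replica formula has been proved for Gaussian signatures \cite{RP,BMDK}, and it is insensitive to the distribution of the matrix elements as long as they are independent \cite{KM}.

In multi-antenna and precoded systems the elements are dependent. For rotationally invariant ensembles, Takeda, Uda and Kabashima \cite{TUK} expressed the performance through one function $G(x)$ of the eigenvalue spectrum. Takeda, Hatabu and Kabashima \cite{THK} then made a much stronger proposal. They argued that a dense matrix $H$ may be replaced by $HU$, with $U$ Haar distributed, so that $G(x)$ governs ensembles without any invariance as well. They left the mathematical justification open. Later they found, by a replica calculation, that the replacement is only approximate for the Kronecker model \cite{HTK}. The question is therefore which ensembles it is valid for.

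The rigorous results that we know of address parts of this question. Within the rotationally invariant class, the formula was proved for products with a Gaussian factor \cite{BMMK} and for sufficiently narrow spectra \cite{LFSW}. Outside this class, broad universality theorems are available for the iterates of message passing algorithms \cite{DLS,WZF,GJKP}. They do not determine the optimal performance, which such algorithms can fail to reach when several replica symmetric solutions coexist. Universality of the Bayes-optimal performance is posed as an open problem in \cite{LFSW} and, for structured designs, in \cite{Maleki}.

The purpose of this article is to show that the proposal of \cite{THK} is correct for Bayes-optimal demodulation when denseness is understood {\em conditionally} and all inputs see the same spectral measure. Conditional denseness means that the norm is bounded and that a few hidden columns cannot be guessed from the others. No further assumption is made on the dependence among the elements. For unequal inputs we obtain a more general formula, whose stationarity conditions are of the adaptive Thouless--Anderson--Palmer (TAP) type \cite{OW}. The formulae for the mutual information hold at every noise level and select the correct solution at first-order transitions. Deterministic matrices, subsampled Fourier matrices and mismatched receivers are not covered.

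The proof replaces the {\em inputs}, one at a time, by Gaussian variables whose variances are chosen as the replacement proceeds. It borrows several ideas. Lindeberg replacement was applied to the matrix elements in \cite{KM}. Adaptive choices that are monotone in a perturbation come from \cite{BM}, and revealing a small fraction of the inputs comes from \cite{Montanari}. We also use the single-crossing property of \cite{GWSV}. Lemmas \ref{indep} and \ref{dep} play the part that a conditional central limit theorem for a fresh Gaussian measurement plays in \cite{RP}.

The article is arranged as follows. Section 2 defines the channel and the class of ensembles. Section 3 states and proves the main results. Section 4 applies them to ensembles with dependent elements, to precoded channels and to the Kronecker model. Section 5 is a summary. Two compactness arguments and a concentration bound are given in the appendices.

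%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model definition}
Let $\mathbb{F}$ be $\mathbb{R}$ or $\mathbb{C}$, of real dimension $d=1$ or $2$. The receiver observes
\begin{equation}
y=Hb+\sqrt{N_0}\,\eta ,
\end{equation}
where $H$ is an $L\times K$ matrix over $\mathbb{F}$ with columns $h_1,\ldots,h_K$, and the real coordinates of $\eta$ are independent standard Gaussians. The inputs $b_k$ are i.i.d.\ on a finite set ${\cal A}\subset\mathbb{F}$, with $\E b_k=0$ and $\E|b_k|^2=d$. For $d=2$ this is the usual convention multiplied by $\sqrt2$. In that case we assume that the law of $b_k$ is invariant under multiplication by $e^{2\pi i/q}$ for some $q\ge3$. This includes $q$-ary phase shift-keying and square quadrature amplitude modulation. Binary phase shift-keying (BPSK) belongs to the real case.

The receiver knows $H$ and $N_0$. We absorb $N_0$ by rescaling $H$, so that $N_0=1$ unless it is displayed. For fixed $H$, let $I(H)$ be the mutual information between $b$ and $y$ in nats, and let $P_k(H)$ be the smallest probability of error in estimating $b_k$ from $y$. Put $J=H^\dagger H$ and define probability measures by
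\begin{equation}
\int f\,d\rho_k=f(J)_{kk},\qquad \rho_H=\frac1K\sum_{k}\rho_k .
\end{equation}
Thus $\rho_H$ is the eigenvalue spectrum of $J$.

The matrix $H$ is random and $K\to\infty$, with no restriction on $L$. For random quantities, convergence and $o(\cdot)$ are meant in probability.

Given $x\in(0,1)$, let $S$ contain each index independently with probability $x$, independently of $H$. Let $H'$ be obtained from $H$ by keeping the columns outside $S$ and drawing those in $S$ afresh from their joint conditional law given the kept ones.

\medskip\noindent{\bf Definition.} The ensemble is {\em conditionally dense} if $\Prob(\|H\|>\kappa)\to0$ for some constant $\kappa$ and, for every fixed $x\in(0,1)$,
\begin{equation}
\frac1K\sum_{j,k\in S}|h_j^\dagger h_k'|^4\to0 .
\label{dense}
\end{equation}
It is {\em homogeneous} if $K^{-1}\sum_k|\int f\,d\rho_k-\int f\,d\rho_H|\to0$ for every continuous $f$.
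\medskip

Here $\|\cdot\|$ is the operator norm. Both properties are unaffected by the value of $N_0$. A simple sufficient condition for (\ref{dense}), shown in Section 4, is that each column satisfies $\E[|a^\dagger h_k|^4\mid\mbox{other columns}]=o(1/K)$ uniformly over unit vectors $a$.

In the proofs we assume $\|H\|\le\kappa$ always. Indeed, replacing $H$ by zero when $\|H\|>\kappa$ changes its law by $o(1)$ in total variation, and changes the law of $(S,H,H')$ by at most three times as much. The left side of (\ref{dense}) is then at most $\kappa^8$, so that its expectation $\theta_K(x)$ tends to zero. The letter $c$ denotes constants that depend only on $\kappa$ and on the input law.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical scheme}
\subsection{Variational formula and main results}
For the scalar channel $\sqrt\gamma\,b_1+\eta_1$, let $I_1(\gamma)$ be the mutual information, $m(\gamma)$ the minimum mean square error per real dimension, and $p_{\rm e}(\gamma)$ the smallest error probability. For $\gamma\ge0$ and $0<w\le1$, put
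\begin{equation}
v(\gamma)=\frac{m(\gamma)}{1-\gamma m(\gamma)},\qquad
\phi(w)=\sup_{\gamma\ge0}\Big\{I_1(\gamma)-\frac d2\ln(1+w\gamma)\Big\}.
\end{equation}

\begin{lemma}\label{scalar}
The function $v$ is a decreasing homeomorphism from $[0,\infty)$ onto $(0,1]$. For $w=v(\gamma)$, the supremum defining $\phi(w)$ is attained at $\gamma$ and nowhere else.
\end{lemma}
\pf
We use the identities $I_1'=(d/2)m$ and $-m'=d^{-1}\E\trace C^2$, where $C$ is the $d\times d$ posterior covariance \cite{GSV,PP}. For $\gamma>0$, $\trace C$ is positive and takes arbitrarily small values, so it is not constant. Hence $-m'>m^2$, and $1/v=1/m-\gamma$ increases strictly from $1$. Since $m$ is decreasing and integrable, $\gamma m(\gamma)\to0$ and $v(\gamma)\to0$ as $\gamma\to\infty$. Finally, $m=1/(\gamma+1/v)$ shows that the derivative of $I_1(\gamma')-(d/2)\ln(1+w\gamma')$ has the sign of $v(\gamma')-w$.
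\done

In particular $\phi$ is continuous and nonincreasing, with $\phi(1)=0$. Define
\begin{eqnarray}
\Phi(H;w)=\frac d2\ln\det\big(\Id+H\,{\rm diag}(w)H^\dagger\big)+\sum_k\phi(w_k),\\
\Phi(H)=\inf_{w\in(0,1]^K}\Phi(H;w),\\
F(\rho)=\inf_{0<w\le1}\Big\{\frac d2\int\ln(1+w\lambda)\,d\rho(\lambda)+\phi(w)\Big\}.
\label{F}
\end{eqnarray}
As a function of one variable $w_k$, $\Phi(H;w)$ is a constant plus $(d/2)\ln(1+w_k\Gamma_k)+\phi(w_k)$, where
\begin{equation}
\Gamma_k=h_k^\dagger\Big(\Id+\sum_{j\ne k}w_jh_jh_j^\dagger\Big)^{-1}h_k\le\kappa^2 .
\end{equation}
By Lemma \ref{scalar}, this expression is at least $I_1(\Gamma_k)$, with equality exactly when $w_k=v(\Gamma_k)$. The infimum $\Phi(H)$ is therefore attained in $[v(\kappa^2),1]^K$, at a solution of $w_k=v(\Gamma_k)$. These are the variance equations of the adaptive TAP approach \cite{OW}, averaged over the inputs and the noise.

\begin{theorem}\label{main}
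For every conditionally dense ensemble, $I(H)=\Phi(H)+o(K)$.
\end{theorem}

\begin{theorem}\label{spectral}
For every conditionally dense ensemble,
\begin{equation}
\frac1K\sum_kF(\rho_k)-o(1)\le\frac{I(H)}K\le F(\rho_H)+o(1).
\label{sandwich}
\end{equation}
If the ensemble is also homogeneous, then
\begin{equation}
I(H)=KF(\rho_H)+o(K)=I(HU)+o(K),
\label{haar}
\end{equation}
where $U$ is an independent Haar orthogonal ($d=1$) or unitary ($d=2$) matrix.
\end{theorem}

Section 3.5 identifies $F$ with the replica formula of \cite{TUK,THK}.

\begin{theorem}\label{ber}
Let the ensemble be conditionally dense. Suppose that, for $N$ near $1$, $\Phi(H/\sqrt N)/K$ converges to a deterministic function of $N$ that is differentiable at $N=1$. Let $\gamma^*_k=\gamma^*_k(H)\in[0,\kappa^2]$ be such that $w^*_k=v(\gamma^*_k)$ satisfies $\Phi(H;w^*)\le\Phi(H)+o(K)$. Then
\begin{equation}
\frac1K\sum_k\big|P_k(H)-p_{\rm e}(\gamma_k^*)\big|\to0 .
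\label{decouple}
\end{equation}
In particular, suppose that the ensemble is conditionally dense and homogeneous, that $\rho_H$ converges weakly to a deterministic $\rho$, and that (\ref{F}) has a unique minimizer $v(\gamma^*)$. Then (\ref{decouple}) holds with $\gamma_k^*=\gamma^*$. The uniqueness fails for at most countably many $N_0$.
\end{theorem}

\subsection{Cavity channels}
When one input is estimated, the others act as noise. We call a random vector {\em admissible} if it has the form
\begin{equation}
V=X+\eta/\sqrt r,\qquad X=\sum_{j=1}^Kh_jx_j,\qquad 1\le r\le2 .
\label{adm}
\end{equation}
Here the $h_j$ are the columns of a fixed matrix of norm at most $\kappa$, and the $x_j$ are independent. Each $x_j$ is distributed either as $b_1$ or as $\sqrt w\,g$, where $g$ is a standard Gaussian on $\mathbb{F}=\mathbb{R}^d$ and $0\le w\le1$. Let $p_V$ be the density of $V$. For a vector $h$ with $|h|\le\kappa$, and for scalar inputs $b_0\sim b_1$ and $g$ independent of $V$, put
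\begin{eqnarray}
\psi(V;h)=I(b_0;hb_0+V),\qquad \psi_w(V;h)=I(g;\sqrt w\,hg+V),\\
Q=-\nabla_z^2\ln p_V(V+hz)\big|_{z=0}\qquad(z\in\mathbb{F}=\mathbb{R}^d),\\
\gamma(V;h)=d^{-1}\E\trace Q,\qquad \Delta(V;h)=\E\|Q-\E Q\| .
\end{eqnarray}
The quantities $\psi,\psi_w,\gamma,\Delta$ depend only on $h$ and on the law of $V$, and are bounded by $c$.

The matrix $\E Q$ is the Fisher information for shifts of $V$ along $h$, and it equals $\gamma\,\Id$. To see this for $d=2$, note that the law of $V$ is invariant under multiplication by $e^{2\pi i/q}$. Its Fisher matrix commutes with this rotation, and hence with multiplication by $i$.

The distance of the channel from a Gaussian one is measured by
\begin{equation}
\err(V;h)=|\psi-I_1(\gamma)|+\sup_{0\le w\le1}\Big|\psi_w-\frac d2\ln(1+w\gamma)\Big| .
\end{equation}
The next lemma is proved in Appendix A.

\begin{lemma}\label{rigid}
Along any sequence of admissible $V$ and vectors $|h|\le\kappa$, in any dimensions, $\Delta(V;h)\to0$ implies $\err(V;h)\to0$.
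\end{lemma}

Write $V'\preceq V$ if $V$ has the law of $V'+W$ with $W$ independent of $V'$. By data processing, $\psi$, $\psi_w$ and the Fisher matrix are then at least as large for $V'$ as for $V$. Moreover,
\[
\psi_w(V';h)-\psi_w(V;h)=I(W;V)-I(W;V+\sqrt w\,hg)
\]
is nondecreasing in $w$. With $\Psi=\psi+\psi_1+d\gamma$, it follows that
\begin{equation}
\err(V;h)\le\err(V';h)+\Psi(V';h)-\Psi(V;h)\qquad(V'\preceq V).
\label{compare}
\end{equation}

\subsection{Unpredictable directions are Gaussian}
We first test a fixed noise along independent random directions. For $X$ as in (\ref{adm}), let $M_X(r)=\E\Cov(X\mid X+\eta/\sqrt r)$, in real coordinates.

\begin{lemma}\label{indep}
Let $V=X+\eta/\sqrt r$ be admissible and $0<\delta\le1$. Let $B$ be a random matrix with at most $K$ columns $a_k$ and $\|B\|\le\kappa$, and let $B'$ be an independent copy. Put
\[
\omega=\frac1K\trace[M_X(r)-M_X(r+\delta)],\qquad
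\theta=\frac1K\E\sum_{j,k}|a_j^\dagger a_k'|^4 .
\]
Then $K^{-1}\E\sum_k\Delta(V;a_k)\le c\,(\omega+\theta^{1/8}/\delta)$.
\end{lemma}
\pf
We may assume $0<\theta\le1$. Let $C=\Cov(X\mid V)$ and $M=\E C$. We have $-\nabla^2\ln p_V(V)=r\,\Id-r^2C$. Each entry of $Q-\E Q$ for $h=a_k$ is thus a linear combination, with bounded coefficients, of the real quadratic forms $a^{\rm T}(M-C)a$ with $a=a_k$, $ia_k$, $e^{i\pi/4}a_k$. Only the first is needed if $d=1$. We treat the three families separately, and may therefore take $B$ real. It suffices to bound $\E N(M-C)$, where
\[
N(Y)=\E_B\sum_k|a_k^{\rm T}Ya_k|
\]
is a seminorm on symmetric matrices.

{\em Step 1: an additional observation.} For a fixed matrix $0\le D\le\Id$, let $V_D=\sqrt\delta D^{1/2}X+\eta'$ with fresh standard noise. Let $\iota_D$ be the mutual information between $X$ and $V_D$ under the posterior given $V$. It is a function of $V$. The Gaussian bound on entropy gives
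\begin{equation}
\iota_D\le\frac12\ln\det(\Id+\delta D^{1/2}CD^{1/2})\le\frac\delta2\trace DC .
\label{probe1}
\end{equation}
For $0\le\delta'\le\delta$, the pair $(V,\sqrt{\delta'}D^{1/2}X+\eta')$ is a degraded version of $X+\eta/\sqrt{r+\delta}$. Integrating the relation between mutual information and mean square error \cite{GSV} over $\delta'$, we obtain
\begin{equation}
\E\iota_D\ge\frac\delta2\trace DM_X(r+\delta)\ge\frac\delta2(\trace DM-K\omega).
\label{probe2}
\end{equation}
Appendix B shows that, for some $c_0>0$,
\begin{equation}
\ln\E\exp[\lambda(\E\iota_D-\iota_D)]\le cK\lambda^2\qquad(0\le\lambda\le c_0).
\label{conc}
\end{equation}

Write $C=C_1+C_2$, where $C_2$ is the part belonging to eigenvalues greater than $1/\delta$. Since $C$ has rank at most $dK$, the Frobenius norm satisfies $\|C_1\|_{\rm F}\le\sqrt{dK}/\delta$. Taking $D=\Id$ in (\ref{probe1}) and (\ref{probe2}) gives $\E[\trace C-\delta^{-1}\ln\det(\Id+\delta C)]\le K\omega$. As $z-\ln(1+z)\ge z/4$ for $z\ge1$, we get $\E\trace C_2\le4K\omega$, and so $\E N(C_2)\le4\kappa^2K\omega$.

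{\em Step 2: a small net.} Define a positive semidefinite operator $T$ on symmetric matrices by $\langle Y,TY\rangle=\E_B\sum_k(a_k^{\rm T}Ya_k)^2$. Then
\[
N(Y)^2\le K\langle Y,TY\rangle,\qquad \|T\|\le\kappa^4,\qquad \trace T^2\le\theta K .
\]
The eigenvectors of $T$ with eigenvalues above $\theta^{1/4}$ span a space of dimension at most $\theta^{1/2}K$. In this space, choose a net ${\cal N}$ of the ball of radius $\sqrt{dK}/\delta$, with mesh $\theta^{1/8}$ times the radius, such that
\[
\ln|{\cal N}|\le\theta^{1/2}K\ln(3\theta^{-1/8})\le c\,\theta^{1/4}K .
\]
Let $\tilde C\in{\cal N}$ be nearest to the projection of $C_1$ on this space. Then $N(C_1-\tilde C)\le cK\theta^{1/8}/\delta$, and hence
\begin{equation}
\E N(C-\tilde C)\le cK(\omega+\theta^{1/8}/\delta).
\label{net}
\end{equation}

{\em Step 3: duality.} Put $Z=\E_B\sum_k{\rm sign}(a_k^{\rm T}(M-\tilde C)a_k)\,a_ka_k^{\rm T}$. Then $\|Z\|\le\kappa^2$, and $|\trace ZY|\le N(Y)$ for all $Y$, while $\trace Z(M-\tilde C)=N(M-\tilde C)$. Therefore
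\[
N(M-C)\le\trace Z(M-C)+2N(C-\tilde C).
\]
The matrix $D=(\Id+Z/\kappa^2)/2$ lies between $0$ and $\Id$, and it ranges over a deterministic set of at most $|{\cal N}|$ matrices. Since $\E\trace(M-C)=0$, (\ref{probe1}) and (\ref{probe2}) give
\[
\E\trace Z(M-C)\le2\kappa^2\Big(K\omega+\frac2\delta\,\E\max_D(\E\iota_D-\iota_D)\Big),
\]
the maximum being over that set. By (\ref{conc}), its expectation is at most $\lambda^{-1}\ln|{\cal N}|+cK\lambda$. We take $\lambda=c_0\theta^{1/8}$ and use (\ref{net}).
\done

In the application, the variances of the Gaussian inputs depend on the whole of $H$, including the column being tested. The next lemma allows this. The reason is that the variances carry only $O(K)$ bits.

Fix $a,\epsilon\in(0,1/2]$ and $\zeta>0$ with $1/\zeta$ an integer. Let ${\cal T}=\{*,0,\zeta,2\zeta,\ldots,1\}$. A vector $\sigma\in{\cal T}^K$ prescribes the inputs: $x_j\sim b_1$ if $\sigma_j=*$, and $x_j\sim\sqrt{\sigma_j}\,g$ otherwise.

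A {\em rule} is a measurable map $\sigma=\sigma(H,A,r)$, defined for sets $A$ of indices and $r\in[1,2]$, with $\sigma_j=0$ for $j\notin A$. It is {\em monotone} if the following holds whenever $A'\subset A$, $r'\ge r$ and $j\in A'$: the entries $\sigma_j(H,A',r')$ and $\sigma_j(H,A,r)$ are either both $*$, or both numbers with the first not larger than the second.

Independently of $H$, we draw the following independent objects:
\begin{itemize}
\item $u$ uniform on $[0,a]$, and then $A$ containing each index independently with probability $e^{-u}$;
\item $x$ uniform on $[0,\epsilon]$, and then $S$ containing each index independently with probability $x$;
\item $r$ uniform on $[1,1+a]$, and a uniform index $k$.
\end{itemize}
With the inputs prescribed by $\sigma(H,A,r)$, put
\begin{equation}
V_k=\sum_{j\ne k}h_jx_j+\frac{\eta}{\sqrt r},\qquad
V_k^+=\sum_{j\notin S\cup\{k\}}h_jx_j+\frac{\eta}{\sqrt r}.
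\end{equation}
The functionals of Section 3.2 are evaluated with $H$ and these objects held fixed.

\begin{lemma}\label{dep}
Let $H$ be conditionally dense, and fix $a,\epsilon,\zeta$. Uniformly over monotone rules,
\begin{eqnarray}
\E[\Psi(V_k^+;h_k)-\Psi(V_k;h_k)]\le c\,\epsilon/a,\label{dep1}\\
\E\Delta(V_k^+;h_k)\to0,\label{dep2}\\
\E\err(V_k;h_k)\to0 .\label{dep3}
\end{eqnarray}
\end{lemma}
\pf
For any $u\ge0$, let $\bar\Psi(u)$ be the expectation of $\Psi(V_k;h_k)$ at that value of $u$. It is bounded and nondecreasing. By monotonicity, the noise $V_k$ built from $A\setminus S$ is $\preceq$ the noise $V_k^+$ built from $A$. The set $A\setminus S$ has parameter $u-\ln(1-x)\le u+2\epsilon$. The left side of (\ref{dep1}) is therefore at most $a^{-1}\int_0^a[\bar\Psi(u+2\epsilon)-\bar\Psi(u)]\,du\le c\epsilon/a$.

For (\ref{dep2}), let ${\cal G}$ consist of $u,A,x,S,r,k$ and the columns outside $S\cup\{k\}$. The law of $V_k^+$ is determined by $({\cal G},\sigma)$. Draw $\tilde h$ from the law of $h_k$ given ${\cal G}$, conditionally independently of $H$. We first show that
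\begin{equation}
\E\Delta(V_k^+;\tilde h)\to0 .
\label{fresh}
\end{equation}
For fixed $x$ and any function $f$, we have $\E f(S\cup\{k\},k)=(xK)^{-1}\E\sum_{j\in S}f(S,j)$. Conditionally on $(H,A,r,S)$, apply Lemma \ref{indep} to $X_r=\sum_{j\notin S}h_jx_j$ and $B=(h'_j)_{j\in S}$, with $\delta\le1/2$. The mean of the resulting $\theta$ is $\theta_K(x)$. Jensen's inequality gives
\[
\E[\Delta(V_k^+;\tilde h)\mid x]\le\frac cx\Big(\E[\omega\mid x]+\frac{\theta_K(x)^{1/8}}\delta\Big).
\]
The quantity $\trace M_X(r)$ is also the mean square error in estimating the noise $\eta/\sqrt r$. It cannot decrease when an independent vector is added to $X$. Since $X_{r+\delta}\preceq X_r$, the function $\mu(r)=\trace M_{X_r}(r)\in[0,cK]$ satisfies $K\omega\le\mu(r)-\mu(r+\delta)$. Averaging over $r$ yields $\E[\omega\mid x]\le c\delta/a$. Letting $K\to\infty$ and then $\delta\to0$ proves (\ref{fresh}) for each $x$, and dominated convergence removes the conditioning.

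The relative entropy of the law of $({\cal G},\sigma,h_k)$ with respect to that of $({\cal G},\sigma,\tilde h)$ is $I(\sigma;h_k\mid{\cal G})$. To bound it, let $e(x)$ be the conditional entropy of $\sigma$ given $u,A,r,S$ and the columns outside $S$, at fixed $x$. It lies in $[0,K\ln|{\cal T}|]$. Differentiating the product law of $S$ gives
\[
e'(x)=\sum_j I\big(\sigma;h_j\mid u,A,r,S,(h_l)_{l\notin S\cup\{j\}}\big).
\]
Hence $I(\sigma;h_k\mid{\cal G})=[e(\epsilon)-e(0)]/(\epsilon K)\le\epsilon^{-1}\ln|{\cal T}|$. Data processing for the event $\{\Delta>z\}$, $z>0$, now gives
\[
\Prob\big(\Delta(V_k^+;h_k)>z\big)\le
\frac{\epsilon^{-1}\ln|{\cal T}|+\ln2}{-\ln\Prob\big(\Delta(V_k^+;\tilde h)>z\big)}\to0 .
\]
Since $\Delta$ is bounded, (\ref{dep2}) follows. None of these bounds depends on the rule.

Finally, Lemma \ref{rigid}, (\ref{compare}), (\ref{dep1}) and (\ref{dep2}) give $\limsup\E\err(V_k;h_k)\le c\epsilon/a$. The left side does not involve $\epsilon$, so (\ref{dep3}) holds.
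\done

\subsection{Replacement of the inputs}
We now prove Theorem \ref{main}. Give the indices independent times $\tau_j$, uniform on $[0,1]$. Start from $\sum_{j\in A}h_jb_j+\eta/\sqrt r$. At time $\tau_j$, replace $b_j$ by an independent Gaussian $\sqrt{w_j}\,g_j$, where $w_j\in\{\zeta,2\zeta,\ldots,1\}$.

Let $V_{(j)}$ be the sum of all the other terms at that moment, and put $\gamma_j=\gamma(V_{(j)};h_j)$. The replacement lowers the differential entropy of the output by $\psi(V_{(j)};h_j)-\psi_{w_j}(V_{(j)};h_j)$. The final output is Gaussian. Summing over $j$, and writing $H_A$ for the matrix of columns in $A$, we obtain
\begin{equation}
\Big|I(\sqrt rH_A)+\sum_{j\in A}s_j-\Phi(\sqrt rH_A;w)\Big|\le\sum_{j\in A}\err(V_{(j)};h_j),
\label{sumrule}
\end{equation}
where
\begin{equation}
s_j=\phi(w_j)-I_1(\gamma_j)+\frac d2\ln(1+w_j\gamma_j)\ge0 .
\label{slack}
\end{equation}
We use two choices of the variances, with $\lceil\cdot\rceil$ denoting rounding up to a multiple of $\zeta$.
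\begin{itemize}
\item {\em Fixed choice:} $w_j=\lceil w^*_j\rceil$ for a given measurable $w^*=w^*(H)\in[v(\kappa^2),1]^K$.
\item {\em Adaptive choice:} $w_j=\lceil v(\gamma_j)\rceil$. This is well defined because $\gamma_j$ involves only variances chosen earlier. Lemma \ref{scalar} gives $s_j\le c\zeta$.
\end{itemize}

Let $\sigma^t$ describe the inputs just before time $t$. For fixed $t$ and $\tau$, it is a monotone rule. This is clear for the fixed choice. For the adaptive choice, compare $(A,r)$ with $(A',r')$, where $A'\subset A$ and $r'\ge r$, and argue by induction on the order of replacement. If $w_l'\le w_l$ for all earlier $l\in A'$, then $V'_{(j)}\preceq V_{(j)}$. Hence $\gamma_j'\ge\gamma_j$, and $w_j'\le w_j$ because $v$ decreases.

The vector $\sigma^t$ depends on the times only through the numbers $\min(\tau_j,t)$. Consequently, for bounded $f$, which may also depend on $H,A,r,k$,
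\begin{equation}
\E f(\sigma^{\tau_k})=\int_0^1\E[f(\sigma^t)\mid\tau_k\ge t]\,dt .
\label{time}
\end{equation}
For $f=\err(V_k;h_k)$, the integrand is bounded, and it is at most $\E f(\sigma^t)/(1-t)$, which tends to zero by (\ref{dep3}). Thus the right side of (\ref{sumrule}) has expectation $o(K)$ for both choices.

It remains to remove the perturbation. The chain rule, and the bound $cK$ on the derivative of $I(\sqrt rH_A)$ in $r$, give
\[
I(\sqrt rH_A)-caK\le I(H)\le I(\sqrt rH_A)+c|A^{\rm c}| ,
\]
and $\E|A^{\rm c}|\le aK$. Setting $w_j=1$ outside $A$ shows that $\Phi(\sqrt rH_A;w)\ge\Phi(H)-c|A^{\rm c}|$ for every $w$. The adaptive choice therefore yields
\begin{equation}
\limsup\frac1K\E\big(\Phi(H)-I(H)\big)_+\le c(a+\zeta).
\label{lower}
\end{equation}
For the fixed choice, $\Phi(\sqrt rH_A;w)\le\Phi(H;w^*)+c(a+\zeta)K$, since $\phi$ is nonnegative and nonincreasing. Hence
\begin{equation}
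\limsup\frac1K\E\Big(I(H)+\sum_{j\in A}s_j-\Phi(H;w^*)\Big)_+\le c(a+\zeta).
\label{upper}
\end{equation}
Take $w^*$ to be a minimizer, drop the $s_j$, and let $a,\zeta\to0$. This proves Theorem \ref{main}.
\done

\subsection{Reduction to the spectrum and to $G(x)$}
We prove Theorem \ref{spectral}. Constant vectors $w$ give $\Phi(H)\le KF(\rho_H)$. For general $w$, let $W_z={\rm diag}(\min(w_k,z))$. Then
\begin{eqnarray*}
\ln\det(\Id+HW_1H^\dagger)&=&\int_0^1\sum_{k:\,w_k>z}h_k^\dagger(\Id+HW_zH^\dagger)^{-1}h_k\,dz\\
&\ge&\sum_k\int_0^{w_k}h_k^\dagger(\Id+zHH^\dagger)^{-1}h_k\,dz\\
&=&\sum_k\int\ln(1+w_k\lambda)\,d\rho_k(\lambda).
\end{eqnarray*}
Thus $\Phi(H)\ge\sum_kF(\rho_k)$, and (\ref{sandwich}) follows from Theorem \ref{main}.

The functions $\ln(1+w\lambda)$, $0\le w\le1$, form a compact subset of $C[0,\kappa^2]$. Homogeneity therefore gives $K^{-1}\sum_k|F(\rho_k)-F(\rho_H)|\to0$, which proves the first equality in (\ref{haar}). The matrix $HU$ has the same spectrum, and it is conditionally dense and homogeneous by Section 4.2. This proves the second equality.
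\done

We next compare $F$ with the replica formula. At $w=v(\gamma)$, the derivative of the expression in (\ref{F}) is
\begin{equation}
\frac d2\Big(\int\frac{\lambda\,d\rho(\lambda)}{1+w\lambda}-\frac\gamma{1+w\gamma}\Big).
\label{stationary}
\end{equation}
It is nonnegative at $\gamma=0$, and negative when $\gamma$ exceeds the top $\lambda_{\max}$ of the support of $\rho$. The minimum is therefore attained at a zero of (\ref{stationary}) with $\gamma\le\lambda_{\max}$. Such zeros are the solutions of $m(\gamma)=\int(\lambda+1/w)^{-1}d\rho$.

For negative argument, the function of \cite{TUK,THK} is
\[
G(-\chi)=\mathop{\rm Extr}_\Lambda\Big\{-\int\ln|\Lambda-\lambda|\,d\rho(\lambda)-\Lambda\chi\Big\}-\ln\chi-1 ,
\]
where $\Lambda$ lies below the spectrum, and $G'(-\chi)=\Lambda+1/\chi$. With $\Lambda=-1/w$, the zeros of (\ref{stationary}) are exactly the solutions of
\begin{equation}
\chi=m(\gamma),\qquad\gamma=G'(-\chi).
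\label{RS}
\end{equation}
Substituting $1/\chi=\gamma+1/w$ gives
\begin{equation}
F(\rho)=\min\Big\{I_1(\gamma)-\frac d2\gamma\chi-\frac d2G(-\chi)\ :\ (\gamma,\chi)\mbox{ solves (\ref{RS})}\Big\}.
\end{equation}
Up to sign and an additive constant, this is the replica symmetric free energy of \cite{THK} with matched noise variance, evaluated at its dominant solution.

\subsection{Symbol error rate}
So far the cavity channels are known to be Gaussian only in perturbed systems. The following lemma, proved in Appendix A, transfers this property to the actual one.

\begin{lemma}\label{transfer}
Consider a sequence of vectors $|h|\le\kappa$ and admissible $V^0,V^1,V^2$, with $V^2\preceq V^0$ and $V^2\preceq V^1$. Put $Y^\ell=hb_0+V^\ell$. Suppose that $\Delta(V^1;h)\to0$ and that $\gamma(Y^2;h)-\gamma(Y^\ell;h)\to0$ for $\ell=0,1$. Then the smallest error probability for estimating $b_0$ from $Y^0$ is $p_{\rm e}(\gamma(V^1;h))+o(1)$.
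\end{lemma}

To prove Theorem \ref{ber}, use the fixed choice with $w_j^*=v(\gamma_j^*)$. Define $s_j$ by (\ref{slack}) also for $j\notin A$; all $s_j$ are bounded by $c$. Theorem \ref{main} and (\ref{upper}) give $\limsup\E s_k\le c(a+\zeta)$.

Take $a=\zeta=n^{-2}$ and $\epsilon=n^{-3}$, and let $t$ be uniform on $[0,1/n]$. Form $V_k$ and $V_k^+$ from $\sigma^t$, and let $s_k^t$ be (\ref{slack}) with $\gamma_k$ replaced by $\gamma(V_k;h_k)$. By (\ref{time}), (\ref{dep1}) and (\ref{dep2}),
\[
\limsup_{K\to\infty}\E\big[s_k^t+\Psi(V_k^+;h_k)-\Psi(V_k;h_k)+\Delta(V_k^+;h_k)\big]\le c/n .
\]
Let $n\to\infty$ with $K$ so slowly that this expectation tends to zero. The function (\ref{slack}) is continuous on a compact range and vanishes only when $w_j=v(\gamma_j)$. Hence
\begin{equation}
\Delta(V_k^+;h_k)\to0,\qquad\gamma(V_k^+;h_k)-\gamma_k^*\to0 .
\label{plus}
\end{equation}

Let $Y^0=Hb+\eta$ and $Y^1=\sum_{j\notin S}h_jx_j+\eta/\sqrt r$. Let $Y^2$ be $Y^1$ with its Gaussian inputs deleted. These three outputs do not depend on $k$, and $Y^2\preceq Y^0,Y^1$. With probability tending to one, each of them contains the term $h_kb_k$. Removing that term leaves $V^0$, $V^1=V_k^+$ and $V^2$, ordered as in Lemma \ref{transfer}.

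Project the outputs on the range of $H$, and let $\Omega_\ell$ be their Fisher matrices. For $|z|\le1/4$, let $e_\ell(z)$ be the differential entropy of $Y^\ell$ after its noise variance is increased by $z$. By de Bruijn's identity, $e_\ell$ is concave and $2e_\ell'(0)=\trace\Omega_\ell$. The three systems differ in $o(K)$ inputs and by $o(1)$ in noise variance, so $\sup_z|e_\ell(z)-e_0(z)|=o(K)$. For fixed small $z>0$, concavity gives
\[
|e_\ell'(0)-e_0'(0)|\le\frac{2e_0(0)-e_0(z)-e_0(-z)}z+o(K).
\]
Up to a constant, $e_0(z)=I(H/\sqrt{1+z})+(d/2)\,{\rm rank}(H)\ln(1+z)$. By Theorem \ref{main} and the differentiability assumption, the bound divided by $K$ vanishes as $K\to\infty$ and then $z\to0$. Since $\Omega_2\ge\Omega_\ell$, we obtain
\[
0\le\sum_j[\gamma(Y^2;h_j)-\gamma(Y^\ell;h_j)]\le\kappa^2\trace(\Omega_2-\Omega_\ell)=o(K),
\]
where each term of the sum is nonnegative. Together with (\ref{plus}), this shows that the hypotheses of Lemma \ref{transfer} hold in probability for the uniform index $k$. Equation (\ref{decouple}) follows.

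In the homogeneous case, Section 3.5 shows that the limit of $\Phi(H/\sqrt N)/K$ is (\ref{F}) with $\lambda$ replaced by $\lambda/N$, and that a constant minimizer is an allowed $w^*$. This limit is a minimum of smooth concave functions of $1/N$. Unless $\rho=\delta_0$, their derivatives in $1/N$ increase strictly with $w$. By the envelope theorem, the limit is differentiable exactly when the minimizer is unique. Being concave in $1/N$, it is differentiable outside a countable set. If $\rho=\delta_0$, the limit is zero and $w=1$ is the only minimizer.
\done

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application}
\subsection{Ensembles with dependent elements}
Suppose that, for a deterministic sequence $\epsilon_K\to0$, all $k$ and all vectors $a$,
\begin{equation}
\E\big[|a^\dagger h_k|^4\mid(h_j)_{j\ne k}\big]\le\epsilon_K|a|^4/K .
\label{moment}
\end{equation}
The bound persists when we condition on fewer columns, and so it holds for $h_k'$, $k\in S$, given $S$ and $H$. On the event $\|H\|\le\kappa$, the left side of (\ref{dense}) then has expectation at most $\kappa^4\epsilon_K$. Thus (\ref{dense}) holds.

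In particular, suppose that $L=O(K)$ and that, for a constant $c_1$,
\begin{equation}
\E\big[\exp({\rm Re}\,a^\dagger h_k)\mid(h_j)_{j\ne k}\big]\le\exp(c_1|a|^2/K).
\label{subg}
\end{equation}
Then (\ref{moment}) holds with $\epsilon_K=O(1/K)$. Successive conditioning shows that ${\rm Re}\,a^\dagger Ha'$ is sub-Gaussian with variance $O(1/K)$ for unit vectors $a,a'$. A union bound over nets of the two unit spheres then bounds $\|H\|$. Hence (\ref{subg}) implies conditional denseness.

This covers independent centred elements that are uniformly sub-Gaussian on the scale $K^{-1/2}$, with any variance profile. It also covers interacting elements. For $L=O(K)$, consider the real ensemble
\begin{equation}
P(H)\propto\exp\Big[-K\trace f_1(H^{\rm T}H)-\sum_{l,k}f_2(\sqrt KH_{lk})\Big],
\label{gibbs}
\end{equation}
where $f_1$ is convex and increasing, and $f_2$ is even with $f_2''\ge1$. In general it has neither independent columns nor rotational invariance. The conditional law of each column is even and $K$-strongly log-concave, which gives (\ref{subg}) \cite{Ledoux}.

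For $w>0$, the diagonal elements of $(\Id+wJ)^{-1}$ are Lipschitz functions of $H$. Under (\ref{gibbs}) they have equal means and, by the Poincar\'e inequality, variance $O(1/K)$. The functions $(1+w\lambda)^{-1}$ span a dense subspace of $C[0,\kappa^2]$, so the ensemble is homogeneous. Its mutual information therefore obeys (\ref{haar}) at every noise level.

\subsection{Arbitrary channels with short random precoders}
Conditional denseness is preserved under $H\to H_0H$, for any independent $H_0$ of bounded norm. Indeed,
\[
K\theta_K(x)=\E\Big\|\E\Big[\sum_{k\in S}h_k\otimes h_k\otimes\bar h_k\otimes\bar h_k\ \Big|\ S,(h_j)_{j\notin S}\Big]\Big\|_{\rm F}^2 .
\]
Given $H_0$, the multiplication increases this by a factor of at most $\|H_0\|^8$. Conditioning only on the columns of the product can only decrease it.

Now let $U$ be block diagonal, with independent Haar blocks of sizes at least $n_K$. Within one block, the original and the resampled columns are independent uniform orthonormal bases of the same subspace. Their inner products form a Haar matrix, whose elements have absolute fourth powers of expected sum at most $3$. Thus $\theta_K(x)\le3/n_K$. If $n_K\to\infty$, Theorem \ref{main} applies to $H_0U$ for every deterministic $H_0$ of bounded norm. This includes the multiuser model of \cite{Cakmak} with i.i.d.\ inputs from a common constellation.

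Next let $\Pi$ be an independent uniform permutation matrix, and put $H=H_0\Pi U$. Given $\Pi$, the element $f(J)_{kk}$ has variance $O(1/n_K)$. Its conditional mean is the average of the diagonal of $f(H_0^\dagger H_0)$ over a uniform random set of at least $n_K$ indices. This average has mean $\int f\,d\rho_H$ and variance $O(1/n_K)$. Hence $H$ is homogeneous.

So an interleaver and Haar blocks of {\em arbitrarily slowly} growing size make the spectral formula exact on every bounded channel. With blocks of size $n_K$, the precoder costs $O(Kn_K)$ operations. The argument also applies to an independent random $H_0$, and a single block gives the rotationally invariant ensembles of \cite{TUK}.

\subsection{Kronecker model}
Let $H=\sqrt{R_{\rm r}}\,Z\sqrt{R_{\rm t}}$, where $Z$ has independent centred Gaussian elements of variance $1/L$, and $K/L\to\beta\in(0,\infty)$. Take $(R_{\rm r})_{jk}=\alpha_{\rm r}^{|j-k|}$ and $(R_{\rm t})_{jk}=\alpha_{\rm t}^{|j-k|}$ with $0\le\alpha_{\rm r},\alpha_{\rm t}<1$, as in \cite{THK}. For $\alpha_{\rm t}=0$ the ensemble is rotationally invariant, and (\ref{haar}) holds. For $\alpha_{\rm t}>0$ the matrix is dense, but each column is partly predictable from its neighbours. The following bound confirms rigorously the type of fourth-order discrepancy that was found in \cite{HTK}.

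\begin{proposition}\label{fail}
For real BPSK, any fixed $H$ with $\|H\|\le\kappa$, and $s=1/N_0$ sufficiently small depending on $\kappa$,
\[
F(\rho_{\sqrt sH})-\frac{I(\sqrt sH)}K\ge\frac{s^4}{12}\Big(\frac1K\sum_{j,k}J_{jk}^4-\bar\lambda^4\Big)-cs^5,
\]
where $\bar\lambda=K^{-1}\trace J$.
\end{proposition}
\pf
For BPSK, $I_1(\gamma)=\frac12\ln(1+\gamma)-\gamma^4/12+O(\gamma^5)$ and $v(\gamma)=1-O(\gamma^3)$. By (\ref{stationary}), the minimizer has $\gamma=s\bar\lambda+O(s^2)$. Replacing $w=v(\gamma)$ by $1$ in $\int\ln(1+ws\lambda)\,d\rho_H-\ln(1+w\gamma)$ costs $O(s^5)$. With $\Sigma=\Id+sHH^{\rm T}$, this gives
\begin{equation}
F(\rho_{\sqrt sH})=\frac1{2K}\ln\det\Sigma-\frac{s^4\bar\lambda^4}{12}+O(s^5).
\label{expand}
\end{equation}

Let $y=\sqrt sHb+\eta$ have density $p$, and put $\Xi=-\nabla\ln p(y)-\Sigma^{-1}y$. De Bruijn's identity gives
\begin{equation}
\frac{d}{ds}\Big[\frac12\ln\det\Sigma-I(\sqrt sH)\Big]=\frac{\E|\Xi|^2}{2s}.
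\label{bruijn}
\end{equation}
The vector $z=\sqrt sH^{\rm T}\Sigma^{-1}y$ has covariance $B=sJ(\Id+sJ)^{-1}$, and it equals $Bb$ plus independent Gaussian noise. Put $\pi_k=z_k^3-3B_{kk}z_k$ and $f=\sqrt s\sum_k\pi_kh_k$. The fourth and sixth cumulants of $b_1$ are $-2$ and $16$. Integration by parts and the cumulant expansion yield
\begin{eqnarray*}
\E\,\Xi\cdot f=\E\,{\rm div}f-\sum_k\E z_k\pi_k=2\sum_{j,k}B_{jk}^4,\\
\E\pi_j\pi_k=6B_{jk}^3-18B_{jk}\sum_lB_{jl}^2B_{kl}^2+16\sum_lB_{jl}^3B_{kl}^3 .
\end{eqnarray*}
Write $\Theta=\sum_{j,k}J_{jk}^4$. Since $\|B-sJ\|\le cs^2$, we have $\E\,\Xi\cdot f=2s^4\Theta+O(s^5K)$ and $\E|f|^2=6s^4\Theta+O(s^5K)$. Here the last two terms of $\E\pi_j\pi_k$ contribute at most $cs\|B\|^4\|J\|_{\rm F}\|B\|_{\rm F}$ and $cs\|J\|\sum_{j,l}B_{jl}^6$. Therefore
\[
\E|\Xi|^2\ge\frac23\E\,\Xi\cdot f-\frac19\E|f|^2\ge\frac23s^4\Theta-cs^5K .
\]
Integrating (\ref{bruijn}) and using (\ref{expand}) completes the proof.
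\done

In the real Kronecker model, $\|H\|$ is bounded with probability tending to one, and $J_{jk}$ has mean $\alpha_{\rm t}^{|j-k|}$ and variance $O(1/L)$. The bracket in Proposition \ref{fail} is thus at least $2\alpha_{\rm t}^4-o(1)$. For every $\alpha_{\rm t}>0$ and all sufficiently large $N_0$, the spectral formula overestimates the mutual information by an amount proportional to $K$.

More generally, for real BPSK and bounded norm, the spectral formula can hold at all noise levels only if $\sum_{j\ne k}|h_j^\dagger h_k|^4=o(K)$. Condition (\ref{dense}) asks for the same smallness between the original and the resampled columns.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}
For the finite constellations of Section 2, we have shown that the mutual information of every conditionally dense linear vector channel is the minimum of a log-determinant functional, up to $o(K)$ and at every noise level. For homogeneous ensembles this minimum reduces to the formula based on $G(x)$, which justifies the Haar replacement of \cite{THK} for the mutual information. The symbol error rate follows as well when the spectrum converges and the minimizer is unique. The Kronecker model shows that ordinary denseness cannot take the place of conditional denseness.

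Our condition is sufficient, and we do not claim that it is necessary. The argument does not reach incoherent matrices whose columns determine one another, such as deterministic frames. It also uses Bayes optimality throughout, and says nothing about the mismatched and replica symmetry breaking predictions of \cite{THK}.

\appendix
\section{Slices of the noise density}
Let ${\cal M}$ be the set of densities $\nu*{\cal N}(0,\Id/2)$ on $\mathbb{F}$, where $\nu$ is a probability measure. It is closed under weak convergence. Weak convergence in ${\cal M}$ implies weak convergence of the measures $\nu$. It therefore implies convergence of the densities in $L^1$, and locally uniformly with all derivatives.

For admissible $V$ and $h\ne0$, put $e=h/|h|$ and define the random {\em slice}
\[
f_V(z)=\frac{p_V(V+ez)}{\int p_V(V+ez')\,dz'} .
\]
It is the conditional density of $e^\dagger V$ given the component of $V$ orthogonal to $e$, translated so that the observed value lies at the origin. Thus $f_V\in{\cal M}$ and $\E\int|z|^2f_V\le c$. The same holds for $hb_0+V$. The laws of slices are therefore tight. By the theorems of Prokhorov and Skorokhod, we may assume that finitely many of them converge almost surely along a subsequence.

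The orthogonal component carries no signal. Hence $\psi(V;h)$ is the expectation of $I(b_0;|h|b_0+\xi)$, where $\xi$ has density $f_V$. The analogous statements hold for $\psi_w$ and for the smallest error probability. Also,
\begin{equation}
\Delta(V;h)=|h|^2\,\E\int f_V\,\big\|\nabla^2\ln f_V+\gamma|h|^{-2}\,\Id\big\|\,dz .
\label{slice}
\end{equation}

These mutual informations are continuous on ${\cal M}$, uniformly over $w\le1$ and $|h|\le\kappa$. Indeed, suppose that $\nu*{\cal N}(0,\Id/4)$ and $\nu'*{\cal N}(0,\Id/4)$ are at total variation distance $\varepsilon$. The two noises are then mixtures with weights $1-\varepsilon$ and $\varepsilon$, they share the first component, and every component contains an independent ${\cal N}(0,\Id/4)$ term. Revealing the component changes the mutual information by at most the binary entropy of $\varepsilon$. The second component contributes at most $c\varepsilon$.

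\medskip\noindent{\it Proof of Lemma \ref{rigid}.}
It suffices to argue along subsequences. If $|h|\to0$, then $\psi$, $\psi_w$ and $\gamma$ all tend to zero. Otherwise let $|h|\to\beta>0$, $\gamma(V;h)\to\gamma$ and $f_V\to f$ almost surely. Fatou's lemma and (\ref{slice}) give $\nabla^2\ln f=-\gamma\beta^{-2}\Id$ everywhere, almost surely. Since $f$ is a probability density, $\gamma>0$ and $f$ is Gaussian with covariance $(\beta^2/\gamma)\Id$. The continuity just shown and bounded convergence give $\err(V;h)\to0$.
\done

\noindent{\it Proof of Lemma \ref{transfer}.}
If $|h|\to0$, both error probabilities tend to that of guessing without an observation. Otherwise let $|h|\to\beta>0$ and $\gamma(V^1;h)\to\gamma$. Realize $V^0$ and $V^1$ by adding independent vectors to $V^2$, and put $\varphi_\ell=\nabla\ln f_{Y^\ell}$.

The score of a sum of independent vectors is the conditional expectation of the score of either term. Thus $\varphi_\ell(0)=\E[\varphi_2(0)\mid Y^\ell]$, and
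\[
\E|\varphi_2(0)-\varphi_\ell(0)|^2=d\,|h|^{-2}[\gamma(Y^2;h)-\gamma(Y^\ell;h)]\to0 .
\]
Evaluation at $z$ amounts to shifting the common Gaussian noise by $ez$. The density of this shift has second moment at most $\exp(2|z|^2)$. By the Cauchy--Schwarz inequality, $\E|\varphi_2(z)-\varphi_\ell(z)|\to0$ for each $z$.

Pass to almost sure limits of $b_0$ and of the slices of all $V^\ell$ and $Y^\ell$. The limits of $f_{Y^0}$ and $f_{Y^1}$ have the same logarithmic gradient, and so they coincide. Let $f^\ell$ be the limit of $f_{V^\ell}$, and let $\mu$ be the law of $\beta b_1$. By the definition of a slice, the limit of $f_{Y^\ell}$ is $(f^\ell*\mu)(\cdot+\beta b_0)$. Hence $f^0*\mu=f^1*\mu$. The characteristic function of $\mu$ is analytic, and so it is nonzero on a dense set. Therefore $f^0=f^1$.

By the preceding proof, $f^1$ is Gaussian with covariance $(\beta^2/\gamma)\Id$. The smallest error probability is
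\[
1-\E\int\max_{b'\in{\cal A}}\Prob(b_0=b')\,f_{V^0}(z-|h|b')\,dz ,
\]
and it tends to $p_{\rm e}(\gamma)$ by $L^1$ convergence.
\done

\section{Proof of equation (\ref{conc})}
Project $V$ and $V_D$ on the linear spans of the values of $X$ and $D^{1/2}X$, respectively. This does not change $\iota_D$, and it leaves at most $dK$ real dimensions for each. Up to a constant,
\[
\iota_D=\E[\ln p(V)-\ln p(V,V_D)\mid V].
\]
By Jensen's and H\"older's inequalities, it suffices to show that each of the two logarithms, after centring, has logarithmic moment generating function at most $cK\lambda^2$ for small $|\lambda|$.

In either case, merge the Gaussian inputs with the noise and whiten the result. This changes the logarithm by a constant. It leaves an output $W=Bx+\eta$ in at most $2dK$ dimensions, where $\|B\|\le c$ and $x$ consists of at most $K$ independent bounded symbols. With $x'$ an independent copy of $x$, we have $-\ln p(W)={\rm const}+|\eta|^2/2+f(x,\eta)$, where
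\[
f(x,\eta)=-\ln\E_{x'}\exp\Big[-\frac12|B(x-x')|^2-\eta\cdot B(x-x')\Big].
\]
The term $|\eta|^2/2$ satisfies the required bound. The function $f$ is $c\sqrt K$-Lipschitz in $\eta$, so Gaussian concentration \cite{Ledoux} gives the bound for $f-\bar f$, where $\bar f(x)=\E_\eta f(x,\eta)$.

On the convex hull of the input values, $\bar f$ has gradient $B^{\rm T}B\,\E_\eta\langle x-x'\rangle$, where $\langle\cdot\rangle$ is the average weighted by the exponential above. This gradient has norm at most $c\sqrt K$, and the Hessian of $\bar f$ is at most $B^{\rm T}B$. Hence $\|B\|^2|x|^2/2-\bar f(x)$ is convex and $c\sqrt K$-Lipschitz. By Talagrand's inequality \cite{Talagrand}, a convex $\Lambda$-Lipschitz function of independent, uniformly bounded variables is sub-Gaussian with variance $O(\Lambda^2)$. Finally, Hoeffding's inequality applies to $|x|^2$. Combining the four terms by H\"older's inequality proves the bound.
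\done

\end{document}
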